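\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\Mt}{\widetilde{\mathcal M}}
\newcommand{\U}{\mathcal U}

\begin{document}

\title{Lyapunov spectra of random products of large fixed matrices\\ sharing one Haar unitary factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a_1,\dots,a_d$ be invertible complex $N\times N$ matrices and let $u$ be a Haar unitary matrix that is drawn only once. We multiply the matrices $ua_i$ in random order and send the length of the product to infinity at fixed $N$. We prove that for $N\to\infty$ the Lyapunov spectrum converges to the S-transform law known for products of independent isotropic factors. We assume that the $a_i$ have limiting singular value distributions with uniformly integrable logarithms, that $a_1$ and $a_2$ are not asymptotically proportional, and that the order is a stationary ergodic process in which these two factors have conditional probabilities bounded below. The result is a high-dimensional counterpart of the Herman--Avila--Bochi formula. Under the same assumption on singular values, it shows that the radial relation between products and powers of isotropic unitary matrices survives for infinitely long random products made of only two matrices from the ensemble.
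\end{abstract}

\section*{Introduction}

Free probability describes products of a fixed number of large random matrices. Burda, Nowak and Swiech \cite{bns} used it to show that a product of $n$ independent isotropic matrices has the same limiting eigenvalue density as the $n$-th power of one of them. They interpreted this as self-averaging: it should not matter whether the randomness is renewed at each step or drawn once and reused. Products with repeated factors were studied further in \cite{bls,dp}, at fixed length. Infinitely long products are well understood when all factors are independent. Their limiting Lyapunov spectrum was found by Newman \cite{n,in}, and its description by the S-transform is due to Kargin \cite{k}, see also \cite{t,hm}.

Here we ask whether self-averaging holds when one random matrix is reused infinitely many times. The length now tends to infinity before the size. In this order of limits free probability gives only an upper bound for sums of Lyapunov exponents, because the subspaces transported by the product become correlated with the matrix that transports them. For the powers of one matrix, the matching lower bound is the main difficulty of the single ring theorem \cite{gkz}.

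The question also arises in dynamical systems. Herman \cite{h} and Avila and Bochi \cite{ab} considered an ergodic sequence in $SL(2,\mathbb R)$ with all terms multiplied by one uniformly distributed rotation. Their formula says that the mean Lyapunov exponent is the same as with an independent rotation at each step. For $U(N)$ and a constant sequence, Dedieu and Shub \cite{ds} proved an inequality between the two quantities. We show that for $U(N)$ and randomly ordered factors equality holds for the limiting spectrum, under the assumptions (A1)--(A3) below. Apart from non-proportionality, no relation between the factors is required. They may commute, for example.

We first recall the definitions and state the theorem. The derivation follows, and then applications to isotropic ensembles and to one Girko--Ginibre matrix interlaced with deterministic matrices. Two technical arguments are placed in appendices.

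\section*{Isotropic random matrices}

A matrix from an isotropic unitary ensemble (IUE) has the form $x=hu$, where $h\ge0$ and $u$ is an independent Haar unitary matrix. In the free limit the fraction $F_x(r)$ of eigenvalues of modulus at most $r$ is given, inside the supporting ring, by the Haagerup--Larsen equation \cite{hl}
\begin{equation}\label{HL}
S_{h^2}\big(F_x(r)-1\big)=r^{-2}.
\end{equation}
The S-transform is recalled in Appendix A. The relation of \cite{bns} reads $F_{X_n}(r^n)=F_x(r)$, where $X_n$ is a product of $n$ independent copies of $x$.

We consider matrices that share their unitary factor. Fix $d\ge2$ and put
\begin{equation}\label{model}
x_i=ua_i\quad(i=1,\dots,d),\qquad X_n=x_{\omega_n}\cdots x_{\omega_1},
\end{equation}
where $(\omega_n)$ is a random sequence in $\{1,\dots,d\}$. Replacing $ua_i$ by $a_iu$ only conjugates $X_n$ by $u$. Singular values are denoted by $\sigma_1\ge\dots\ge\sigma_N$. If $(\omega_n)$ is stationary and ergodic, the Lyapunov exponents
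\[
\gamma_j=\lim_{n\to\infty}\frac1n\log\sigma_j(X_n)
\]
exist almost surely and do not depend on the realization of $(\omega_n)$. They do depend on $u$.

\section*{Main result}

We make three assumptions.
\begin{itemize}
\item[(A1)] The $a_i\in GL(N,\mathbb C)$ are deterministic. The eigenvalue distribution of $a_i^\dagger a_i$ converges weakly to a measure $\mu_i$, and
\[
\lim_{K\to\infty}\ \sup_N\ \frac1N\sum_{j:\,|\log\sigma_j(a_i)|>K}|\log\sigma_j(a_i)|=0 .
\]
\item[(A2)] There is no $\lambda\in\mathbb C$ for which the singular value distribution of $a_2-\lambda a_1$ converges to the point mass at zero along a subsequence.
\item[(A3)] The process $(\omega_n)$ is stationary, ergodic and independent of $u$, and its law does not depend on $N$. There is $\alpha>0$ such that $\mathrm{Prob}(\omega_n=i\mid\omega_1,\dots,\omega_{n-1})\ge\alpha$ for $i=1,2$ and all $n$.
\end{itemize}
Assumption (A3) covers independent choices with positive probabilities, and Markov chains with positive transition probabilities. Let $p_i=\mathrm{Prob}(\omega_1=i)$ and let $S_i$ be the S-transform of $\mu_i$. For $0<s<1$ define
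\begin{equation}\label{gamma}
\gamma(s)=-\frac12\sum_{i=1}^dp_i\log S_i(-s),\qquad \Psi(s)=\int_0^s\gamma(t)\,dt .
\end{equation}

\begin{theorem}
Assume (A1)--(A3). For every $s\in(0,1)$,
\[
\lim_{N\to\infty}\int_{U(N)}\Big|\frac1N\sum_{j\le sN}\gamma_j-\Psi(s)\Big|\,du=0,
\]
and $\gamma_{\lfloor sN\rfloor}\to\gamma(s)$ in probability.
\end{theorem}

Formula (\ref{gamma}) is the one obtained when $u$ is replaced by a new Haar matrix at every step. The limit depends only on the singular values of the factors and on their frequencies. It does not depend on the relative position of the $a_i$, or on correlations in the sequence $(\omega_n)$.

\section*{Derivation}

We follow a subspace of dimension $sN$ under the product. There is a subspace $E_s$ near which volumes grow at the rate (\ref{gamma}) for a very long time. The main task is to show that a word of bounded length brings any subspace close to $E_s$. A long run of the factor $x_1$ puts the subspace in a family with very few parameters. A count of parameters then shows that the factor $x_2$ improves every member of this family that is still defective.

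The derivation borrows three ideas. The subharmonicity argument in Step 2 is Herman's \cite{h}. The subspaces in Step 4 are instances of those of Haagerup and Schultz \cite{hs}, see also \cite{bhl}, although we construct them directly. The count of parameters is a variant of the covering form of free entropy dimension \cite{v2,j}.

\subsection*{Step 1. Growth of volumes}

Write $\tau=\frac1N\mathrm{Tr}$ and $\|A\|_2^2=\tau(A^\dagger A)$. Let $P_V$ be the orthogonal projection onto a subspace $V$. For $\dim V=k$ let $e^{NJ(A,V)}$ be the product of the $k$ singular values of $A|_V$. Put
\[
M_k(A)=\frac1N\sum_{j\le k}\log\sigma_j(A),\qquad
\Lambda_r(A)=\frac1N\sum_{j\le r}\big(\log^+\sigma_j(A)+\log^+\sigma_j(A^{-1})\big).
\]
Then $J(BA,V)=J(B,AV)+J(A,V)$ and $M_k(A)=\max_VJ(A,V)$. Both $M_k$ and $\Lambda_r$ are subadditive under products. Let $E(A)$ and $G(A)$ be spanned by the first $k$ left and right singular vectors of $A$, so that $AG(A)=E(A)$.

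\begin{lemma}\label{vol}
Let $A$ be invertible and let $V,W$ have dimension $k$.

(a) For every $g>0$,
\[
\|P_{AV}-P_{E(A)}\|_2^2\le\frac{M_k(A)-J(A,V)}{g}+\frac1N\#\Big\{j:\Big|\log\frac{\sigma_j(A)}{\sigma_k(A)}\Big|<g\Big\}.
\]

(b) If $P_{G(A)}P_V$ has at least $k-r$ singular values $\ge\theta$, where $0<\theta\le1$, then
\[
J(A,V)\ge M_k(A)+\log\theta-\Lambda_r(A).
\]

(c) Let $0<\eta<k/N$ and $\theta=\frac12e^{-4/\eta}$. If $J(A,W)\ge M_k(A)-2$ and $\|P_V-P_W\|_2^2\le\eta\theta^2/2$, then
\[
J(A,V)\ge M_k(A)-2+\log\theta-\Lambda_{\lfloor\eta N\rfloor}(A).
\]
\end{lemma}

\begin{proof}
(a) Let $L=\frac12\log AA^\dagger$. Apply Jensen's inequality in an eigenbasis of the compression of $e^{-2L}$ to $AV$. It gives $J(A,V)=-J(A^{-1},AV)\le\tau(P_{AV}L)$. With $\Delta=P_{E(A)}-P_{AV}$ we obtain
\[
M_k(A)-J(A,V)\ge\tau\big(\Delta(L-\log\sigma_k)\big)=\tau\big(\Delta^2\,|L-\log\sigma_k|\big).
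\]
The equality holds because the compressions of $\Delta$ and $\Delta^2$ agree on $E(A)$ and are opposite on $E(A)^\perp$. Since $\Delta^2\le1$, the claim follows.

(b) We prove a slightly more general bound. Let $P$ be an orthogonal projection of rank $k$ and let $G$ be the range of $A^\dagger P$. If $P_GP_V$ has at least $k-r$ singular values $\ge\theta$, then
\begin{equation}\label{gen}
J(A,V)\ge M_k(PA)+\log\theta-\Lambda_r(A).
\end{equation}
Choose $V_1\subset V$ of dimension $k-r$ on which $|P_Gv|\ge\theta|v|$. As $PA=PAP_G$,
\[
e^{NJ(A,V_1)}\ge\theta^{k-r}\sigma_{r+1}(PA)\cdots\sigma_k(PA).
\]
The ratio $e^{NJ(A,V)}/e^{NJ(A,V_1)}$ is the modulus of the determinant of the induced map $V/V_1\to AV/AV_1$. Its inverse is an $r\times r$ block of $A^{-1}$, so the ratio is at least $\prod_{j\le r}\sigma_j(A^{-1})^{-1}$. Together with $\sigma_j(PA)\le\sigma_j(A)$ this proves (\ref{gen}). Part (b) is the case $P=P_{E(A)}$.

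(c) Take $P=P_{AW}$. Then $J(A,W)=M_k(PA)+J(P_G,W)$, so $M_k(PA)\ge M_k(A)-2$ and $J(P_G,W)\ge-2$. Hence at most $\eta N/2$ singular values of $P_G|_W$ are below $2\theta$. At most $\eta N/2$ singular values of $P_G(P_V-P_W)$ exceed $\theta$. By Weyl's inequality, (\ref{gen}) applies with $r=\lfloor\eta N\rfloor$.
\end{proof}

\subsection*{Step 2. Leaving the unitary group}

Fix a rational $s\in(0,1)$ and put $k=\lfloor sN\rfloor$. For an invertible matrix $z$ let
\begin{equation}\label{Gamma}
\Gamma_N(z)=\lim_{n\to\infty}\frac1n\,\mathbb E_\omega M_k(za_{\omega_n}\cdots za_{\omega_1}).
\end{equation}
By subadditivity the limit is an infimum, and $\Gamma_N(u)=\frac1N\sum_{j\le k}\gamma_j$.

Fix $0<\varepsilon<\frac12$. From now on $z$ is uniformly distributed, with respect to Lebesgue measure, on the set of matrices with all singular values in $[1-\varepsilon,1]$. We can write $z=u|z|$ with $u$ Haar distributed and independent of $|z|$. By (A1) the quantities $J(za_i,V)$, $J(ua_i,V)$, $\Gamma_N(z)$ and $\Gamma_N(u)$ are bounded uniformly in $N$. We claim that
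\begin{equation}\label{herman}
\mathbb E\,\Gamma_N(z)\le\mathbb E\,\Gamma_N(u).
\end{equation}
For fixed indices, $f(Y)=M_k(Ya_{\omega_n}\cdots Ya_{\omega_1})$ is plurisubharmonic in $Y$, being a multiple of the logarithm of the norm of an exterior power. So is $\bar f(Y)=\int f(uY)\,du$, which is constant on unitary matrices. Write a contraction as $v\,\mathrm{diag}(\zeta_1,\dots,\zeta_N)\,v'$ with $v,v'$ unitary, and apply the maximum principle in each $\zeta_j$. This gives $\bar f(|z|)\le\bar f(1)$. Averaging and letting $n\to\infty$ proves (\ref{herman}).

We shall prove that almost surely
\begin{equation}\label{goal}
\limsup_{N\to\infty}\Gamma_N(u)\le\Psi(s),\qquad
\liminf_{N\to\infty}\Gamma_N(z)\ge\Psi(s)+\log(1-\varepsilon).
\end{equation}
These bounds imply the theorem. Indeed, (\ref{herman}), Fatou's lemma and $\varepsilon\to0$ give $\liminf\mathbb E\,\Gamma_N(u)\ge\Psi(s)$. With the first bound and boundedness, this gives convergence in $L^1$. The partial sums of the $\gamma_j$ are concave in $k$ and $\Psi$ is differentiable. The convergence therefore extends to all $s$ and to the slopes $\gamma_{\lfloor sN\rfloor}$.

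\subsection*{Step 3. The limit $N\to\infty$}

It suffices to prove (\ref{goal}) along every nonprincipal ultrafilter $\U$ on the set of sizes $N$, on an event of probability one that does not depend on $\U$. ``Most $N$'' will mean a set in $\U$.

We use the standard tracial ultraproduct $\M$ of the matrix algebras and the algebra $\Mt$ of operators affiliated with it. An element of $\Mt$ is represented by a sequence $A_N$ with $\lim_\U\sigma_{\lceil\eta N\rceil}(A_N)<\infty$ for all $\eta>0$. The sequence represents zero if all these limits vanish. A \emph{subspace} $V$ is a projection $P_V\in\M$. It is represented by subspaces $V_N\subset\mathbb C^N$ and has dimension $|V|=\tau(P_V)\in[0,1]$. We write $V+W$ and $V\cap W$ for join and meet. The usual rules of linear algebra hold. In particular $|V+W|+|V\cap W|=|V|+|W|$, and elements with zero kernel are invertible in $\Mt$. Subspaces form a complete metric space for the distance $\|P_V-P_W\|_2$.

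In the rest of the derivation $x_i=za_i=ub_i$, where $b_i=|z|a_i$. These are invertible elements of $\Mt$. We put
\[
y=x_1,\qquad c=a_1^{-1}a_2,\qquad\text{so that}\quad x_2=yc .
\]
By (A2), $c$ is not a scalar. For a word $w=x_{i_n}\cdots x_{i_1}$ of length $|w|=n$, the subspace $wV$ is represented by $w_NV_N$. We write $J(w,V)$ for $\lim_\U J(w_N,V_N)$, with a representative of dimension $\lfloor|V|N\rfloor$, and $M(w,t)$ for $\lim_\U M_{\lfloor tN\rfloor}(w_N)$. By (A1) and subadditivity,
\begin{equation}\label{UI}
\lim_\U\Lambda_{\lfloor\eta N\rfloor}(w_N)\le|w|\,\varpi(\eta),\qquad\text{where }\varpi(\eta)\to0\text{ as }\eta\to0 .
\end{equation}

Haar unitary matrices are almost surely asymptotically free from bounded matrices independent of them \cite{v1,hp}. Apply this to the matrices $b_i(1+b_i^\dagger b_i)^{-1/2}$. It shows that $u$ is a Haar unitary free from the von Neumann algebra $\mathcal A$ generated by the $b_i$. Consequently the algebras $\mathcal A_j=u^{-j}\mathcal Au^j$, $j\in\mathbb Z$, are free. Now
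\[
w=u^n\,(u^{-(n-1)}b_{i_n}u^{n-1})\cdots(u^{-1}b_{i_2}u)\,b_{i_1}.
\]
So the S-transform of $w^\dagger w$ is the product of those of the $b_{i_j}^\dagger b_{i_j}$ \cite{bv}. Also $w^\dagger w$ is built from $\mathcal A_0,\dots,\mathcal A_{n-1}$ and $ww^\dagger$ from $\mathcal A_{-1},\dots,\mathcal A_{-n}$. Hence $w^\dagger w$ and $ww^\dagger$ are free.

Let $\Phi_i(t)=-\frac12\int_0^t\log S_{b_i^\dagger b_i}(-t')\,dt'$ and $\Phi_w=\Phi_{i_1}+\dots+\Phi_{i_n}$. By (\ref{UI}), $M(w,t)$ is determined by the law of $w^\dagger w$. Appendix A gives
\begin{equation}\label{free}
\Phi_w(t)\le M(w,t)\le\Phi_w(t)+\tfrac12,\qquad
\sum_ip_i\Phi_i(s)\ge\Psi(s)+\log(1-\varepsilon).
\end{equation}
The error $\frac12$ does not depend on the length of $w$. The same argument with $|z|$ replaced by $1$, inserted in (\ref{Gamma}), gives $\lim_\U\Gamma_N(u)\le\Psi(s)+\frac1{2n}$ for every $n$. This is the first bound in (\ref{goal}).

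For the second bound we need some reference subspaces. Fix deterministic subspaces $R_N$ of codimension $k$. By \cite{has}, for large $N$ there is a bounded number of unitary operators $v_j$ on $R_N^\perp$ with the following property: the $\|\cdot\|_2$-distance of any operator $Y$ on $R_N^\perp$ from the scalars is at most $C\max_j\|[v_j,Y]\|_2$, with $C$ independent of $N$. Take their spectral subspaces for rational arcs, and the complements of these in $R_N^\perp$. We obtain a countable family $\mathcal Q$ of subspaces of $R^\perp$, and an operator on $R^\perp$ that leaves all of them invariant is a scalar. We call the $a_i$, $R$ and the members of $\mathcal Q$ the \emph{fixed elements}.

The next lemma, proved in Appendix B, lets us count complex parameters in units of $N^2$. Its last statement is the reason for replacing $u$ by $z$.

\begin{lemma}\label{count}
Each finite tuple $X$ in $\Mt$ has a number $\delta(X)\ge0$, equal to zero for the empty tuple and not increased by deleting entries, with these properties.

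(i) Appending a scalar, a fixed element, or a sum, product, adjoint, inverse or range projection of entries does not increase $\delta$. The same is then true for kernels, images, sums and intersections of subspaces.

(ii) If $V_1\subset V\subset V_2$ and $V_1,V_2$ are entries, appending $V$ adds at most $(|V|-|V_1|)(|V_2|-|V|)$.

(iii) If $V_1,V_2$ are entries, appending an element of $P_{V_1}\Mt P_{V_2}$ adds at most $|V_1||V_2|$. Appending a unitary adds at most $\frac12$.

(iv) Almost surely, $\delta(z)\ge1$ for every $\U$.
\end{lemma}

Since $z=ya_1^{-1}$, we have $\delta(y)\ge1$. In particular $y$ is not a multiple of a unitary. The law of $y^\dagger y$ is thus not a point mass, and $\Phi_1$ is strictly concave (Appendix A).

\subsection*{Step 4. The fast and slow subspaces of $y$}

\begin{lemma}\label{flags}
For $0<t<1$ there are $y$-invariant subspaces $E_t$ and $F_t$, increasing and decreasing in $t$ respectively, with $|E_t|=t$, $|F_t|=1-t$ and $E_t\cap F_t=0$. Moreover:

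(a) If $|V^{(n)}|=t$ and $M(y^n,t)-J(y^n,V^{(n)})=o(n)$, then $y^nV^{(n)}\to E_t$.

(b) If $V\cap F_t=0$, then $\|(1-P_{E_t})P_{y^nV}\|_2\to0$.
\end{lemma}

\begin{proof}
Let $E^{(n)}$ and $G^{(n)}$ be the top left and right singular subspaces of $y^n$ of dimension $t$. By (\ref{free}), $M(y^n,\cdot)=n\Phi_1+O(1)$. Compare the slopes of this concave function on adjacent intervals of length $\eta/2$. Strict concavity of $\Phi_1$ shows that the logarithms of the singular values with indices $(t\pm\eta)N$ differ from the one with index $tN$ by at least a positive multiple of $n$, for large $n$. So the last term in Lemma \ref{vol}(a) tends to zero whenever $g=o(n)$. Under the hypothesis of (a) we can choose such a $g$ for which the first term also tends to zero. Hence
\begin{equation}\label{near}
\|P_{y^nV^{(n)}}-P_{E^{(n)}}\|_2\to0 .
\end{equation}

For $m\ge n$ take $V^{(n)}=y^{m-n}G^{(m)}$. Then $y^nV^{(n)}=E^{(m)}$, and (\ref{free}) gives $J(y^n,V^{(n)})\ge M(y^n,t)-1$. By (\ref{near}) the sequence $E^{(n)}$ is Cauchy. Call its limit $E_t$. This proves (a). The choice $V^{(n)}=yG^{(n)}$ also satisfies the hypothesis of (a), so $yE^{(n)}\to E_t$ and $E_t$ is invariant.

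The same argument for $y^\dagger$ shows that $G^{(n)}$ converges to a $y^\dagger$-invariant subspace $G_t$. Put $F_t=G_t^\perp$. Monotonicity in $t$ is inherited from the singular subspaces. The subspaces $E^{(n)}$ and $G^{(n)}$ are spectral subspaces of $y^ny^{\dagger n}$ and $y^{\dagger n}y^n$, up to parts whose dimension tends to zero. Therefore $P_{E_t}$ and $P_{F_t}$ are free. Free projections whose traces add up to one have zero meet, so $E_t\cap F_t=0$.

In (b) we may enlarge $V$ to a complement of $F_t$. Then $P_{G_t}$ is injective on $V$. Given $\eta$, there is $\theta>0$ such that for large $n$ the singular values of $P_{G^{(n)}}|_V$ below $\theta$ have mass less than $\eta$. Lemma \ref{vol}(b) and (\ref{UI}) give
\[
M(y^n,t)-J(y^n,V)\le\log(1/\theta)+n\varpi(\eta).
\]
As $\eta$ is arbitrary, (a) applies.
\end{proof}

Near $E_s$, volumes grow correctly under every word.

\begin{lemma}\label{persist}
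For each $\beta>0$ there are $\rho>0$ and $C$ such that
\[
J(w,V)\ge\Phi_w(s)-C-\beta|w|
\]
for all words $w$ and all $V$ with $|V|=s$ and $\|P_V-P_{E_s}\|_2\le\rho$.
\end{lemma}

\begin{proof}
Fix $w$. Let $V^{(n)}$ be the top right singular subspace of $wy^n$ of dimension $s$, and put $W^{(n)}=y^nV^{(n)}$. By (\ref{free}),
\[
J(w,W^{(n)})+J(y^n,V^{(n)})=M(wy^n,s)\ge M(w,s)+M(y^n,s)-1 .
\]
Each term on the left is thus within $1$ of its maximum. In particular $W^{(n)}\to E_s$ by Lemma \ref{flags}(a). Choose $\eta<s$ with $\varpi(\eta)\le\beta$, and put $\theta=\frac12e^{-4/\eta}$ and $\rho=\theta\sqrt\eta/2$. Lemma \ref{vol}(c), with $W=W^{(n)}$ and $n$ large, gives the claim with $C=2-\log\theta$.
\end{proof}

\subsection*{Step 5. Counting parameters}

For $|V|=s$ define the \emph{defect} $e(V)=|V\cap F_s|$. As $F_s$ is invariant, $e(yV)=e(V)$ and $e(x_2V)=e(cV)$. Call $V$ \emph{split} if
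\[
V=(V\cap E_t)+(V\cap F_t)\qquad\text{for all rational }t\in(0,1).
\]
Put $\nu=s(1-s)$. By Lemma \ref{count}(ii), $\delta(V)\le\nu$.

\begin{lemma}\label{inv}
If $|V|=s$ and $cV=V$, then $\delta(V)<\nu$.
\end{lemma}

\begin{proof}
Suppose first that $b=|V\cap R|>0$. Appending $V\cap R\subset R$ and then $V$ gives
\[
\delta(V)\le b(1-s-b)+(s-b)(1-s)=\nu-b^2 .
\]
Otherwise $P_{R^\perp}$ maps $V$ isomorphically onto $R^\perp$. For $Q\in\mathcal Q$ let $V_Q=V\cap(Q+R)$ be the preimage of $Q$. Suppose that some $V_Q$ is not $c$-invariant, so that $|V_Q+cV_Q|=|Q|+r$ with $r>0$. Appending $V_Q\subset Q+R$ and then $V\supset V_Q+cV_Q$ gives
\[
\delta(V)\le|Q|(1-s)+(s-|Q|-r)(1-s)<\nu .
\]
Finally, if all $V_Q$ are invariant, then $c$ acts on $V$ as a scalar $\lambda$, by the choice of $\mathcal Q$. Thus $V\subset\ker(c-\lambda)$. This kernel has dimension $b<1$ by (A2), and $\delta(V)\le s(b-s)<\nu$.
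\end{proof}

\begin{lemma}\label{improve}
If $V$ is split, $|V|=s$ and $e(V)>0$, then $e(cV)<e(V)$.
\end{lemma}

\begin{proof}
Write $F=F_s$, $I=V\cap F$ and $e=|I|$. We first show that the pair $(V,F)$ has as many parameters as a general pair with an intersection of this dimension:
\begin{equation}\label{lower}
\delta(V,F)\ge2\nu-e^2 .
\end{equation}
Let $\Pi_t\in\Mt$ be the idempotent with range $E_t$ and kernel $F_t$. For an integer $m\ge2$ put $D=\sum_{l=1}^{m-1}\Pi_{l/m}$. This operator preserves $V$, because $V$ is split. It preserves $F$, because the $F_t$ are nested.

The whole space is the direct sum of $I$, $V\ominus I$, $F\ominus I$ and $(V+F)^\perp$. The operator $D$ maps these into $I$, $V$, $F$ and the whole space, respectively. If $P_1,\dots,P_4$ are the orthogonal projections onto the four summands, then $D=(\sum_jDP_j)(\sum_jP_j)^{-1}$. By Lemma \ref{count}(i) and (iii), appending $D$ to $(V,F)$ adds at most
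\[
e^2+(s-e)s+(1-s-e)(1-s)+e=1-2\nu+e^2 .
\]
The eigenspaces of $D$ are $E_{l/m}\cap F_{(l-1)/m}$, $l=1,\dots,m$, where $E_1$ and $F_0$ denote the whole space. They span, have dimension $1/m$ and are $y$-invariant. So, in the same way, appending $y$ adds at most $m\cdot m^{-2}$. Therefore
\[
1\le\delta(y)\le\delta(V,F)+1-2\nu+e^2+1/m,
\]
and (\ref{lower}) follows as $m\to\infty$.

Suppose now that $e(cV)\ge e$. Choose $K\subset cV\cap F$ with $|K|=e$. Put $b=|I\cap K|$ and $r=s-|V\cap cV|$. Starting from $V$, append in turn
\[
I\cap K\subset V\cap cV,\qquad I\subset V,\qquad K\subset cV,\qquad F\supset I+K,
\]
where $I$ and $K$ both contain $I\cap K$. Lemma \ref{count}(ii) gives
\begin{align*}
\delta(V,F)&\le\delta(V)+b(s-r-b)+2(e-b)(s-e)+(1-s-2e+b)s\\
&=\delta(V)+\nu-e^2-(e-b)^2-br .
\end{align*}
This is compatible with (\ref{lower}) only if $\delta(V)=\nu$, $b=e$ and $br=0$. Since $e>0$, we get $r=0$, that is, $cV=V$. This contradicts Lemma \ref{inv}.
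\end{proof}

\subsection*{Step 6. Returning to $E_s$}

\begin{lemma}\label{return}
For every $\rho>0$ and every $V$ with $|V|=s$ there is a word $v$ in $x_1,x_2$ such that $\|P_{vV}-P_{E_s}\|_2<\rho$.
\end{lemma}

\begin{proof}
Put $e_t=|V\cap F_t|$. Apply Lemma \ref{flags}(b) to $V\ominus(V\cap F_t)$. It shows that $y^nV$ contains a subspace of $F_t$ of dimension $e_t$, and a subspace of dimension $s-e_t$ that is asymptotically contained in $E_t$. Taking $t=s$ gives
\[
\limsup_{n\to\infty}\|P_{y^nV}-P_{E_s}\|_2^2\le2e(V).
\]
So it is enough to make the defect small. This follows by iterating the next claim: for every $\eta>0$ there is $\eta'>0$ such that $e(V)\ge\eta$ implies $e(x_2y^nV)\le e(V)-\eta'$ for some $n$.

If the claim fails, there are $V^{(j)}$ with $e(V^{(j)})\ge\eta$ and $e(cy^nV^{(j)})>e(V^{(j)})-1/j$ for all $n$. Put $W^{(j)}=y^{n_j}V^{(j)}$, where $n_j$ is so large that the asymptotic containment above holds with error $1/j$ for the first $j$ rational numbers $t$. Pass to a subsequence along which $|V^{(j)}\cap F_t|\to\bar e_t$ for all rational $t$, and along which all the traces
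\[
\tau\big((P_{W^{(j)}}P_{E_t})^m\big),\qquad\tau\big((P_{W^{(j)}}P_{F_t})^m\big),\qquad\tau\big((P_{cW^{(j)}}P_{F_s})^m\big)
\]
converge. These are countably many conditions. If $j_N\to\infty$ slowly enough along $\U$, the sequence $W_N=W^{(j_N)}_N$ defines a subspace $W$ whose traces are these limits.

For any two subspaces, $|V_1\cap V_2|=\inf_m\tau((P_{V_1}P_{V_2})^m)$. Hence
\[
|W\cap F_t|\ge\bar e_t,\qquad|W\cap E_t|\ge s-\bar e_t,\qquad e(cW)\ge\bar e_s .
\]
Since $E_t\cap F_t=0$, the first two inequalities are equalities. So $W$ is split and $e(cW)\ge e(W)\ge\eta$, contradicting Lemma \ref{improve}.
\end{proof}

We now return to finite matrices. Fix $\beta>0$ and take $\rho$ and $C$ from Lemma \ref{persist}. Fix a representative of $E_s$, and call a $k$-dimensional subspace of $\mathbb C^N$ \emph{good} if it lies within distance $\rho$ of this representative. Two statements follow.
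\begin{enumerate}
\item There is $m$ such that, for most $N$, every $k$-dimensional subspace is mapped to a good one by some word in $x_1,x_2$ of length at most $m$. Otherwise we could choose subspaces $V_N$ for which all words of length at most $m_N$ fail, with $m_N\to\infty$ along $\U$. The sequence $(V_N)$ would contradict Lemma \ref{return}.
\item For each $T$ and most $N$, we have $J(w,V)\ge\Phi_w(s)-C-1-\beta|w|$ for all good $V$ and all $|w|\le T$. Otherwise a sequence of counterexamples would contradict Lemma \ref{persist}.
\end{enumerate}

Take such an $N$ and follow $X_nV$ for a fixed $V$, with $z$ in place of $u$ in (\ref{model}). Divide time into blocks of length $T$. In a given block let $\vartheta$ be the waiting time until the subspace is good. By the first statement and (A3), it becomes good within any $m$ steps with conditional probability at least $\alpha^m$. Thus $\mathbb E_\omega\vartheta\le m\alpha^{-m}$.

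Before time $\vartheta$, each step contributes at least $\Phi_{\omega_n}(s)-B$ to $J$, with $B$ independent of $N$. The second statement applies to the rest of the block. The expected contribution of a block is therefore at least
\[
T\sum_ip_i\Phi_i(s)-Bm\alpha^{-m}-C-1-\beta T .
\]
Since $M_k(X_n)\ge J(X_n,V)$, we obtain
\[
\lim_\U\Gamma_N(z)\ge\sum_ip_i\Phi_i(s)-\beta-\frac{Bm\alpha^{-m}+C+1}{T}.
\]
Let $T\to\infty$ and then $\beta\to0$. By (\ref{free}) this is the second bound in (\ref{goal}), and the theorem is proved.

\section*{Applications}

By conditioning, the theorem also applies to random $a_i$ that are independent of $u$ and $(\omega_n)$ and satisfy (A1) and (A2) almost surely.

As a first example take $d\ge2$ independent IUE matrices $x_i=h_iu_i$, with $h_i$ satisfying (A1) almost surely. Write $x_i=a_iu_1$ with $a_i=h_iu_iu_1^{-1}$. The $a_i$ are independent of $u_1$. In any limit $c=h_1^{-1}h_2u_2u_1^{-1}$ is invertible, and by freeness its distribution is invariant under multiplication by phases. So it is not a scalar, and (A2) holds. Under (A3) the Lyapunov spectrum is given by (\ref{gamma}), with $S_i=S_{h_i^2}$.

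Suppose in addition that the $x_i$ are identically distributed and that the order is chosen independently at each step. Then $e^{-2\gamma(s)}=S_{h^2}(-s)$, which is equation (\ref{HL}) with $F_x=1-s$. Aoun and Sert \cite{as} proved that the spectral radius of an i.i.d.\ matrix product with finite second logarithmic moment grows almost surely at the top Lyapunov rate. Applied to exterior powers, this gives $|\lambda_j(X_n)|^{1/n}\to e^{\gamma_j}$ for the eigenvalues ordered by modulus. Consequently the empirical distribution of
\[
\lim_{n\to\infty}|\lambda_j(X_n)|^{1/n},\qquad j=1,\dots,N,
\]
converges in probability to the law with distribution function $F_x$. This is the radial relation of \cite{bns} with the order of limits reversed, and it needs only two matrices from the ensemble.

As a second example take one complex Girko--Ginibre matrix $g$ with entries of variance $1/N$. Let $D_1,\dots,D_d$ be deterministic matrices satisfying (A1) and (A2), and assume (A3). Products
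\[
X_n=gD_{\omega_n}\cdots gD_{\omega_1}
\]
describe a linear network with one fixed coupling matrix and externally switched gains. We have $g=u|g|$ with $u$ Haar distributed and independent of $|g|$, and $|g|$ satisfies (A1) almost surely \cite{bc}. The theorem applies to $a_i=|g|D_i$. Since $S_{g^\dagger g}(-s)=1/(1-s)$, it gives
\[
\gamma(s)=\frac12\log(1-s)-\frac12\sum_ip_i\log S_{D_i^\dagger D_i}(-s).
\]
For instance, let $D_1=1$ and let $D_2$ be a diagonal matrix of signs, with a fixed positive fraction of each sign. Then the numbers $e^{\gamma_j}$ have the limiting density $2r$ on $[0,1]$, like the moduli of the eigenvalues of $g$.

\section*{Discussion}

Under (A1)--(A3), one Haar matrix used infinitely often produces the same limiting Lyapunov spectrum as an infinite supply of independent ones. The reason is a separation of time scales. The random order returns any subspace to a neighbourhood of $E_s$ in a mean time that stays bounded as $N\to\infty$. After a return, the free prediction remains valid for a time that diverges with $N$.

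The theorem gives no rate of convergence and does not locate the extreme exponents $\gamma_1$ and $\gamma_N$. It does not cover orthogonal ensembles, since Step 2 uses the complex structure. Assumption (A2) excludes pure powers, which are the subject of the single ring theorem. Assumption (A3) excludes deterministic orders such as the Fibonacci sequence. We do not know whether (\ref{gamma}) holds for every ergodic order, as the Herman--Avila--Bochi formula does.

\section*{Appendix A}

Let $\mu$ be a probability measure on $(0,\infty)$ with $\int|\log\xi|\,d\mu(\xi)<\infty$. The function $\psi(\zeta)=\int\frac{\zeta\xi}{1-\zeta\xi}\,d\mu(\xi)$ maps $(-\infty,0)$ bijectively onto $(-1,0)$. With $\chi$ its inverse, the S-transform is
\[
S(-t)=-\frac{1-t}{t}\,\chi(-t),\qquad0<t<1 .
\]
It is multiplicative under free multiplicative convolution \cite{bv}. Unless $\mu$ is a point mass, $S$ is strictly decreasing on $(-1,0)$ \cite[Lemma 2]{hm}. In that case $\Phi(t)=-\frac12\int_0^t\log S(-t')\,dt'$ is strictly concave.

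Let $q$ be the decreasing quantile function of $\mu$, and put $M(t)=\frac12\int_0^t\log q$. Let $H(t)=-t\log t-(1-t)\log(1-t)$ and
\[
I(t)=\min_{v\in\mathbb R}\Big[\int\log(1+e^v\xi)\,d\mu(\xi)-vt\Big].
\]
The identity $\log(1+e^v)=\max_{0\le f\le1}[fv+H(f)]$ gives
\begin{equation}\label{var}
I(t)=\max\Big\{\int_0^1\big(f\log q+H(f)\big):\ 0\le f\le1,\ \int_0^1f=t\Big\}.
\end{equation}
The maximum is attained at $f=e^vq/(1+e^vq)$, with $v$ the minimizer. Testing with the indicator of $(0,t)$ gives $I\ge2M$. Monotonicity of $q$ and concavity of $H$ give $I\le2M+H$. In particular $I(0+)=0$.

The minimizer satisfies $\psi(-e^v)=-t$, so
\[
I'(t)=-v=-\log S(-t)+H'(t).
\]
Hence $I=2\Phi+H$, and
\[
\Phi\le M\le\Phi+\tfrac12H\le\Phi+\tfrac12 .
\]
This is the first part of (\ref{free}). For the second, note that $\sigma_j(b_i)\ge(1-\varepsilon)\sigma_j(a_i)$. By (\ref{var}), replacing $a_i$ by $b_i$ lowers $\Phi(s)$ by at most $s|\log(1-\varepsilon)|$.

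\section*{Appendix B}

Here we prove Lemma \ref{count}. Two $N\times N$ matrices are \emph{$(\eta,\theta)$-close} if their difference is the sum of a matrix of rank at most $\eta N$ and a matrix of norm at most $\theta$. Tuples are compared entry by entry. A \emph{net} is a sequence of finite sets $\mathcal N_N$ of tuples of matrices. Its \emph{size} is $\limsup_NN^{-2}\log\#\mathcal N_N$.

We use only the nets obtained, starting from the empty tuple, by finitely many of the constructions below and by deleting entries. Each construction depends on finitely many rational parameters, and we fix once the choices it involves. The resulting collection is countable and depends neither on $z$ nor on $\U$.

Define $\delta(X)$ as the infimum of all $a\ge0$ with the following property. For each rational $\eta>0$ and all sufficiently small rational $\theta>0$, the collection contains a net of size at most $2(a+\eta)\log(1/\theta)$ such that, for most $N$, the tuple $X_N$ is $(\eta,\theta)$-close to a point of $\mathcal N_N$.

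The value is unchanged if we multiply $\eta$ by an absolute constant, multiply the precision $\theta$ by a constant independent of $\theta$, or add such a constant to the size. In particular it does not depend on the representative of $X$. We write $\approx$ for closeness up to these changes.

\medskip\noindent
(i) A fixed element is appended to every point of the net. A scalar requires a grid whose cardinality is independent of $N$. Sums, adjoints and products are computed at each point of the net. They preserve $\approx$, because each entry is bounded apart from a part of rank $\eta N$. For inverses, first make the net points $A'$ invertible by a small perturbation, and use $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$. For small $\theta$, Weyl's inequality bounds $A'^{-1}$ apart from a part of rank $O(\eta N)$.

Let $P$ be the range projection of an entry $A$. Choose a rational $\theta_0$ such that the nonzero singular values of $A$ below $3\theta_0$ have mass less than $\eta$. For a net point $A'\approx A$, let $P'$ project onto the left singular vectors of $A'$ with singular values at least $\theta_0$. Then $P'=A'B$ with $\|B\|\le1/\theta_0$, so $(1-P)P'\approx0$. For small $\theta$, Weyl's inequality gives $\mathrm{rank}\,P'\ge\mathrm{rank}\,P-O(\eta N)$. Thus the two ranks differ by $O(\eta N)$, and all but $O(\eta N)$ principal angles are $O(\theta/\theta_0)$. Hence $P'\approx P$.

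\medskip\noindent
(ii) By (i), each relevant net point supplies a projection $P'\approx P_{V_2}-P_{V_1}$. Put $P=P_V-P_{V_1}$. Then $P'PP'\approx P$, and the preceding argument gives a subprojection $P''$ of $P'$ with $P''\approx P$.

For $m\le N$, the Grassmannian of $l$-planes in $\mathbb C^m$ has a $\theta$-net in operator norm with at most $e^{CN^2}\theta^{-2l(m-l)}$ points. To see this, cover it by $e^{CN^2}$ balls of radius $\frac12$ and use graph coordinates in each ball. Append such nets inside the range of $P'$, keeping only ranks within $O(\eta N)$ of prescribed rational multiples of $N$. This adds the stated amount to $\delta$.

\medskip\noindent
(iii) Let $P'_1\approx P_{V_1}$ and $P'_2\approx P_{V_2}$ be projections supplied by the net. The new entry is close to a bounded matrix of the form $P_1'AP_2'$. Such matrices fill a ball in a complex space of dimension $\mathrm{rank}\,P_1'\cdot\mathrm{rank}\,P_2'$. A ball of bounded radius in a normed space of real dimension $l$ has a $\theta$-net with $(C/\theta)^l$ points, which proves the first statement. A unitary is the exponential of an anti-Hermitian matrix of norm at most $\pi$. These form a ball of real dimension $N^2$, which proves the second.

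\medskip\noindent
(iv) The support of $z$ contains a ball of radius $\varepsilon/2$ in operator norm. So any ball of radius $\theta$ has probability at most $(2\theta/\varepsilon)^{2N^2}$.

Two contractions that are $(\eta,\theta)$-close to the same matrix differ, up to an error $2\theta$ in norm, by a matrix of norm at most $2$ and rank at most $2\eta N$. Writing the latter as a product of two rectangular matrices, we cover all possibilities by $(C/\theta)^{8\eta N^2}$ balls of radius $\theta$. Hence, for any given matrix $z'$,
\[
\mathrm{Prob}\big(z\text{ is }(\eta,\theta)\text{-close to }z'\big)\le C_\varepsilon^{N^2}\theta^{(2-8\eta)N^2}.
\]
Let $a<1$ be rational and choose $\eta$ with $2(a+\eta)<2-8\eta$. Consider a net of size at most $2(a+\eta)\log(1/\theta)$. If $\theta$ is small, the probability that $z$ is close to one of its points is at most $e^{-N^2}$ for large $N$. By the Borel--Cantelli lemma this happens for only finitely many $N$. There are countably many nets and parameters, so almost surely $\delta(z)\ge1$ for every $\U$.

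\begin{thebibliography}{99}
\bibitem{bns} Z. Burda, M. A. Nowak and A. Swiech, \emph{New spectral relations between products and powers of isotropic random matrices}, arXiv:1205.1625.
\bibitem{bls} Z. Burda, G. Livan and A. Swiech, \emph{Commutative law for products of infinitely large isotropic random matrices}, arXiv:1303.5360.
\bibitem{dp} G. Dubach and Y. Peled, \emph{On words of non-Hermitian random matrices}, arXiv:1904.04312.
\bibitem{n} C. M. Newman, Commun. Math. Phys. \textbf{103}, 121 (1986).
\bibitem{in} M. Isopi and C. M. Newman, Commun. Math. Phys. \textbf{143}, 591 (1992).
\bibitem{k} V. Kargin, J. Funct. Anal. \textbf{255}, 1874 (2008).
\bibitem{t} G. H. Tucci, Indiana Univ. Math. J. \textbf{59}, 1 (2010).
\bibitem{hm} U. Haagerup and S. M\"oller, \emph{The law of large numbers for the free multiplicative convolution}, arXiv:1211.4457.
\bibitem{gkz} A. Guionnet, M. Krishnapur and O. Zeitouni, Ann. of Math. \textbf{174}, 1189 (2011).
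\bibitem{h} M. R. Herman, Comment. Math. Helv. \textbf{58}, 453 (1983).
\bibitem{ab} A. Avila and J. Bochi, Israel J. Math. \textbf{131}, 125 (2002).
\bibitem{ds} J.-P. Dedieu and M. Shub, Ast\'erisque \textbf{287}, 1 (2003).
\bibitem{hl} U. Haagerup and F. Larsen, J. Funct. Anal. \textbf{176}, 331 (2000).
\bibitem{hs} U. Haagerup and H. Schultz, Publ. Math. IH\'ES \textbf{109}, 19 (2009).
\bibitem{bhl} L. Bowen, B. Hayes and Y. Lin, \emph{A multiplicative ergodic theorem for von Neumann algebra valued cocycles}, arXiv:2006.13293.
\bibitem{v2} D. Voiculescu, Invent. Math. \textbf{118}, 411 (1994).
\bibitem{j} K. Jung, Pacific J. Math. \textbf{211}, 265 (2003).
\bibitem{v1} D. Voiculescu, Invent. Math. \textbf{104}, 201 (1991).
\bibitem{hp} F. Hiai and D. Petz, \emph{The Semicircle Law, Free Random Variables and Entropy} (AMS, 2000).
\bibitem{bv} H. Bercovici and D. Voiculescu, Indiana Univ. Math. J. \textbf{42}, 733 (1993).
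\bibitem{has} M. B. Hastings, \emph{Random unitaries give quantum expanders}, Phys. Rev. A \textbf{76}, 032315 (2007).
\bibitem{as} R. Aoun and C. Sert, \emph{Law of large numbers for the spectral radius of random matrix products}, Amer. J. Math. \textbf{143}, 995 (2021).
\bibitem{bc} C. Bordenave and D. Chafa\"\i, \emph{Around the circular law}, Probab. Surveys \textbf{9}, 1 (2012).
\end{thebibliography}

\end{document}
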